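# Optimal Voting for Policy-Aware Private Data Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary private synthesizers let each record vote among $m$ candidates and release a noisy vote histogram. Under a Blowfish policy of reach $r$, Hu, Ramesh Babu and Milani proved that a softmax vote at temperature $\tau$ has $\ell_2$ sensitivity at most $\sqrt2\tanh(r/2\tau)$. Their bound is tight for softmax. We ask how much better any vote, or any private mechanism, can do.

We propose BF-Fill, a vote that uses only candidates less than $\omega$ farther away than the nearest one, and on average at most $\omega/3$ farther. Its sensitivity is at most $2r\sqrt{1-1/m}/\omega$. For $r\le\tau$, this improves the softmax bound by a factor $\Omega(\log m)$ at the same worst-case accuracy. When $\omega$ is a multiple of $2r$, the sensitivity is exactly the minimum over all votes with window $\omega$. The resulting noise is also asymptotically minimax over all zCDP mechanisms, including its constant. Finally, we give a release with no smoothing parameter whose excess transport cost is minimax optimal up to a constant. Every vote with Gaussian noise can be worse by an unbounded factor.

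## 1 Introduction

Private Evolution (PE) [3] and its tabular version [4] build synthetic data by repeatedly asking private records which candidates they are close to. Blowfish privacy [2] lets the data owner protect only selected substitutions, such as a small change in age. Such a policy should allow the answers to be released with less noise.

Hu, Ramesh Babu and Milani [1] showed that the usual one-hot vote saves nothing once a protected substitution crosses a decision boundary. Their replacement, BF-Soft, is a softmax of negative distances. Their main result bounds its sensitivity by
$$\sqrt2\tanh(r/2\tau),\tag{1}$$
where $r$ is the length of the longest protected substitution.

Although (1) is independent of $m$, the accuracy of softmax is not. Many distant candidates can together outweigh a close one, so the vote can land about $\tau\ln m$ farther away than necessary. Lowering $\tau$ to compensate raises the noise. This leads to our question: *how little noise is needed for a given accuracy, and must a policy-aware release smooth each record's vote at all?*

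We make four contributions.

- *A better sensitivity bound.* BF-Fill meets the worst-case accuracy of BF-Soft at every margin with sensitivity at most $2r/(\tau(1+\ln m))$ (Theorem 2 and Corollary 3).
- *The exact optimum over votes.* A matching lower bound holds for every $m$, even for votes tailored to the policy and the population (Proposition 4).
- *The optimal constant over mechanisms.* If the noise is large compared with one vote and small compared with the average count, no mechanism has asymptotically smaller worst-case squared error (Theorem 5).
- *A release without smoothing.* BF-Transport has expected excess transport cost at most $(m-1)r/\sqrt{2\rho}$, however many records there are. This is optimal up to a constant, and no vote with Gaussian noise achieves it (Theorem 6 and Proposition 7).

The strongest earlier bound we know comes from outside the synthesis literature. The PLSoftMax function of Epasto et al. [5] already avoids the factor $\log m$, and they determine the trade-off up to constants. Table 1 includes it. At equal worst-case mean gap and large $m$, our noise variance is one ninth of what its published bound requires.

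**Table 1.** Worst-case guarantees. A candidate's *gap* is its distance from the record minus that of the nearest candidate.

| Vote | $\ell_2$ sensitivity | Gaps used | Mean gap |
|---|---|---|---|
| Hard [3] | $\sqrt2$ | $0$ | $0$ |
| BF-Soft [1] | $\sqrt2\tanh(r/2\tau)$ | all | $\sim\tau\ln m$ |
| PLSoftMax, bound of [5] | $\le4r/\omega$ | $<\omega$ | $\sim\omega/2$ |
| BF-Fill | $\le 2r\sqrt{1-1/m}/\omega$ | $<\omega$ | $\le\omega/3$ |
| Any vote | $\ge\sqrt{1-1/m}\,/\lceil\omega/2r\rceil$ | $<\omega$ | |

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 defines the two releases and Section 5 analyzes them. The two longest proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Blowfish Privacy and zCDP

A database $D=\{x_1,\dots,x_n\}$ is a multiset from a finite metric space $(\mathcal T,d)$, with $n$ public. A policy is a graph on $\mathcal T$, and its *reach* $r>0$ is the largest length of an edge. Two databases are neighbors if one arises from the other by moving one record along an edge. As in [1], there are no public constraints and no participation edges.

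A mechanism is *$\epsilon$-Blowfish private* if event probabilities on neighbors differ by a factor of at most $e^\epsilon$ [2]. It is *$\rho$-zCDP* under the policy if, on neighbors, the Rényi divergence of every order $\alpha>1$ is at most $\rho\alpha$. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$ sensitivity $S$ is $\rho$-zCDP when $\sigma^2\ge S^2/2\rho$, and budgets add over adaptive rounds [1, 6]. We therefore study one round with a fixed public population $c_1,\dots,c_m$, where $m\ge2$.

### 2.2 Votes and Their Accuracy

A *vote* is a map $v$ from $\mathcal T$ to the probability simplex $\Delta\subset\mathbb R^m$. Its histogram $H(D)=\sum_iv(x_i)$ has sensitivity
$$S(v)=\max_{(x,y)\text{ an edge}}\|v(x)-v(y)\|_2 .$$
We write
$$\beta=1-\tfrac1m,\qquad \operatorname{osc}(a)=\max_ja_j-\min_ja_j,\qquad g_j(x)=d(x,c_j)-\min_kd(x,c_k).$$

The *mean gap* of $v$ at $x$ is $\langle v(x),g(x)\rangle$. Its *tail* at margin $\gamma>0$ is the mass it gives to candidates with $g_j(x)\ge\gamma$. The vote has *window* $\omega$ if its tail at $\omega$ is always zero.

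For BF-Soft, the tail is at most
$$\Lambda_\tau(\gamma)=\frac{m-1}{e^{\gamma/\tau}+m-1}\le(m-1)e^{-\gamma/\tau},$$
and it equals $\Lambda_\tau(\gamma)$ when $m-1$ candidates have gap $\gamma$. The right-hand side is the accuracy guarantee stated in [1].

Two further notions apply to arbitrary mechanisms. Let $\mathcal H_\omega(D)$ be the set of sums $\sum_ip_i$ in which each $p_i\in\Delta$ is supported on $\{j:g_j(x_i)<\omega\}$. For $h\in n\Delta$, the *excess transport cost* is
$$X_D(h)=\min\Big\{\sum_i\langle p_i,g(x_i)\rangle:\ p_i\in\Delta,\ \sum_ip_i=h\Big\}.$$
Thus $X_D(h)/n$ is the increase in 1-Wasserstein distance to the data when the candidates are weighted by $h$ instead of by the noiseless hard histogram.

## 3 Related Work

*Evolutionary synthesis.* The setting, and the observation that a protected substitution changes the vector of distances by an oscillation of at most $2r$, come from [1]. The convergence analyses of PE by González et al. [7] and McMillan et al. [8] use hard votes under standard DP. They track Wasserstein error round by round, which motivates our use of $X_D$.

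*Smoothed assignment rules.* Epasto et al. [5] prove that PLSoftMax with window $\omega$ is $(4/\omega)$-Lipschitz from $\ell_\infty$ to $\ell_2$, and that the order $1/\omega$ is necessary. Sparsemax [9] is a water-filling rule whose Lipschitz constant in these norms grows like $\sqrt m$. BF-Fill interpolates between the two. Goldberg et al. [10] obtain nearly matching regret bounds for $\ell_1$-to-$\ell_1$ smoothness. Proposition 4 uses their device of starting from a tie and promoting the least favored candidate.

*Optimality of Gaussian noise.* Nikolov and Tang [11] show that suitably shaped Gaussian noise is optimal up to constants among unbiased mechanisms at small zCDP budgets. Theorem 5 concerns a more specific problem, but allows bias and identifies the constant. Its proof is a discrete version of the van Trees argument [12].

*Exponential mechanisms.* BF-Transport is an instance of the exponential mechanism [13]. Its upper bound combines known tools: the analysis for convex scores [14, 15] and the conversion from bounded range to zCDP [16]. Boedihardjo et al. [17] use metric scores, including Wasserstein distance, under metric privacy. Our contribution there is the application to a synthesis round, the matching lower bound, and the separation from voting.

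## 4 Two Policy-Aware Releases

### 4.1 The BF-Fill Vote

Grow a ball around the record. While it contains $k$ candidates, pour mass into each of them at rate $2/(k+1)$. Stop when the total mass reaches $\omega$, and normalize.

Formally, for $s\in\mathbb R^m$ let $A(t)=\{j:s_j\le t\}$, and define $\lambda=\lambda(s)$ and $V(s)$ by
$$\int_{-\infty}^{\lambda}\frac{2|A(t)|}{|A(t)|+1}\,dt=\omega,\qquad V(s)=\frac1\omega\int_{-\infty}^{\lambda}\frac{2\,\mathbf 1_{A(t)}}{|A(t)|+1}\,dt.\tag{2}$$
The first integrand is zero below $\min_js_j$ and at least one from there on. Hence $\lambda$ is unique, $\lambda\le\min_js_j+\omega$, and $V(s)\in\Delta$.

BF-Fill is the vote $v(x)=V(d(x,c_1),\dots,d(x,c_m))$. For example, gaps $(0,\,0.2\omega,\,0.5\omega)$ give the vote $(8,5,2)/15$. We release its histogram with Gaussian noise of variance
$$\sigma^2=\frac{\beta}{2\rho}\Big(\frac{2r}{\omega}\Big)^2\tag{3}$$
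and project the result onto the hyperplane $\sum_jy_j=n$.

### 4.2 The BF-Transport Release

BF-Transport draws the whole histogram $\hat h\in n\Delta$ at once, with density proportional to
$$\exp\big(-\epsilon X_D(h)/2r\big).$$
It has no temperature or window.

### 4.3 Cost

Sorting and suffix sums evaluate (2) in $O(m\log m)$ time per record. Like (1), the calibration (3) requires no inspection of the candidates. BF-Transport is more expensive: its density is log-concave, but each evaluation solves a transportation problem. We analyze an exact sample from it.

## 5 Sensitivity and Optimality

### 5.1 A Variance Identity

The rate $2/(k+1)$ makes the squared change in the vote equal to a multiple of a variance. In that variance, the nearest candidate carries at least half of the weight.

**Lemma 1.** *For all $s,s'\in\mathbb R^m$,*
$$\|V(s')-V(s)\|_2\le\sqrt\beta\,\operatorname{osc}(s'-s)/\omega .$$

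*Proof.* For $0\le k\le m$, put $\phi_k=\frac{2}{k+1}\mathbf 1_{\{1,\dots,k\}}$ and $M_k=\frac{2k}{k+1}$. For $k\ge1$, put $\delta_k=\phi_k-\phi_{k-1}$ and $\mu_k=M_k-M_{k-1}>0$.

For $i\le k$ we have $\langle\phi_i,\phi_k\rangle=M_i(2-M_k)$. So for all $i,k$,
$$\langle\phi_i,\phi_k\rangle=2\min(M_i,M_k)-M_iM_k.$$
Taking differences in both indices gives $\langle\delta_i,\delta_k\rangle=2\mu_i\mathbf 1[i=k]-\mu_i\mu_k$. Therefore
$$\Big\|\sum_kb_k\delta_k\Big\|_2^2=2\sum_k\mu_kb_k^2-\Big(\sum_k\mu_kb_k\Big)^2.\tag{4}$$

Fix an ordering of the coordinates, say $s_1\le\dots\le s_m$, and an index $K$ with $s_K\le\lambda\le s_{K+1}$, where $s_{m+1}=\infty$. The mass poured by level $s_j$ is $\sum_{k\le j}\mu_k(s_j-s_k)$, so these conditions are linear inequalities in $s$. They define finitely many closed convex cells covering $\mathbb R^m$. Every segment splits into finitely many pieces, each inside one cell, and oscillation is additive along a segment. We may thus assume that $s$ and $s'$ share a cell.

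On this cell, (2) reads
$$\omega=\sum_{k\le K}(\lambda-s_k)\mu_k,\qquad \omega V(s)=\sum_{k\le K}(\lambda-s_k)\delta_k.$$
Let $a=s'-s$ and $b_k=\lambda(s')-\lambda(s)-a_k$. The first equation gives $\sum_{k\le K}\mu_kb_k=0$. By (4),
$$\omega^2\|V(s')-V(s)\|_2^2=2\sum_{k\le K}\mu_kb_k^2=2M_K\operatorname{Var}(a),$$
where index $k\le K$ has probability $\mu_k/M_K$.

Variance is convex in $a$. Over vectors with entries in an interval of length $\operatorname{osc}(a)$, it is therefore maximized when every entry is an endpoint. It then equals $p(1-p)\operatorname{osc}(a)^2$, where $p$ is the probability of the endpoint taken by index $1$. Since $\mu_1=1$, we have $p\ge1/M_K>1/2$. Hence
$$2M_K\operatorname{Var}(a)\le2\Big(1-\frac1{M_K}\Big)\operatorname{osc}(a)^2=\Big(1-\frac1K\Big)\operatorname{osc}(a)^2\le\beta\operatorname{osc}(a)^2.\qquad\square$$

### 5.2 The Sensitivity Bound

**Theorem 2 (BF-Fill).** *For every metric space, policy of reach $r$, population, and $\omega>0$:*

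*(a) $S(v)\le2r\sqrt\beta/\omega$.*

*(b) The tail at every margin $\gamma>0$ is at most $\beta(1-\gamma/\omega)_+$. In particular, $v$ has window $\omega$.*

*(c) The mean gap is at most $\omega/3$.*

*Proof.* (a) Along a policy edge, each distance $d(x,c_j)$ changes by at most $r$. The change has oscillation at most $2r$, and Lemma 1 applies.

(b) Shift $s$ so that its minimum is $0$. If $\gamma\ge\lambda$, the tail is zero. Otherwise, mass at least $\gamma$ is poured before level $\gamma$, all into candidates of gap less than $\gamma$. The remaining mass is at most $\omega-\gamma$, and a nearest candidate receives at least a $1/m$ fraction of it.

(c) Sort the candidates by distance. For $1\le k\le m$, let $\omega w_k$ be the length of $\{t\le\lambda:|A(t)|=k\}$. Then $v(x)=\sum_kw_k\phi_k$, and each candidate $j$ that receives mass has gap $\omega\sum_{i<j}w_i$. Put
$$y_k=\frac{k-1}{k+1},\qquad W=\sum_kw_k,\qquad Y=\sum_kw_ky_k.$$
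Since $M_k=1+y_k$, the normalization gives $W+Y=1$. Using $\max(y_i,y_k)\le y_i+y_k-y_iy_k$,
$$\frac{\langle v(x),g(x)\rangle}{\omega}=\sum_{i<k}w_iw_k\frac{2(k-i)}{k+1}\le\sum_{i,k}w_iw_k\max(y_i,y_k)\le2WY-Y^2.$$
The last expression is $2Y-3Y^2\le1/3$. $\square$

**Corollary 3 (Comparison with BF-Soft).** *Let $\kappa_m=\inf_{t>0}\big(t+\frac{mt}{e^t-1}\big)$ and $\omega=\kappa_m\tau$. Then BF-Fill has tail at most $\Lambda_\tau(\gamma)$ at every margin, and*
$$S(v)\le\frac{2r}{\kappa_m\tau}\le\frac{2r}{\tau(1+\ln m)}.$$
*For $r\le\tau$, this is at most $3.1/(1+\ln m)$ times the bound (1).*

*Proof.* With $t=\gamma/\tau$, the inequality $\beta(1-t/\kappa_m)\le\Lambda_\tau(\gamma)$ rearranges to $\kappa_m\le t+mt/(e^t-1)$, which holds by definition. Since $t/(e^t-1)\ge e^{-t}$, we get $\kappa_m\ge\min_t(t+me^{-t})=1+\ln m$. For $r\le\tau$, concavity bounds (1) below by $\sqrt2\tanh(1/2)\,r/\tau>0.65\,r/\tau$. $\square$

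For example, the Adult experiment in [1] uses $r=0.0192$, $\tau=0.03$ and, in its later rounds, $m=1024$. Here $\kappa_m\approx10.1$, so the calibration falls from $0.438$ to $0.126$. The noise variance is about twelve times smaller.

**Remark 1 (Relation to PLSoftMax).** Replacing the rate $2/(k+1)$ by $1/k$ gives PLSoftMax, and our method sharpens its analysis too. The vectors $\delta_k$ for $k\ge2$ become orthogonal, with squared norms $1/(k(k-1))$. Also $b_k=a_1-a_k$, so Lemma 1 holds for it as well.

The new rate gains in accuracy. BF-Fill pours faster, so at every record it spreads each portion of its mass over a ball no larger than the one PLSoftMax uses. The mean gap of PLSoftMax is $\omega\sum_{i<k}w_iw_k(1-i/k)$ with $\sum_k w_k=1$. It approaches $\omega/2$ when $w$ is uniform on a long, rapidly growing sequence of indices.

### 5.3 No Vote Has Smaller Sensitivity

All our lower bounds use the *star* with $m$ legs of length $L$. Its points are the origin $o$ and $x_{j,i}=ir\,e_j\in\mathbb R^m$ for $1\le j\le m$ and $1\le i\le L$, under the $\ell_1$ distance. The policy joins points at distance $r$, and the candidates are $c_j=x_{j,L}$. At $x_{j,i}$, every candidate other than $c_j$ has gap $2ir$.

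Up to scaling, the star lies inside a table with $m$ ordinal attributes, Gower distance and one-step threshold policies. The lower bounds therefore also hold in the tabular setting of [1].

**Proposition 4 (Optimality among votes).** *Let $v$ be any vote on the star.*

*(a) If $v$ has window $\omega\le2Lr$, then $S(v)\ge\sqrt\beta/\lceil\omega/2r\rceil$.*

*(b) If $S(v)\le2r\sqrt\beta/\omega$, then for each margin $\gamma\in\{2r,4r,\dots,2Lr\}$ some record has tail at least $\beta(1-\gamma/\omega)$.*

*Proof.* Choose $j$ with $v(o)_j\le1/m$. A zero-sum vector $z$ satisfies $z_j=\langle z,e_j-\mathbf 1/m\rangle\le\sqrt\beta\|z\|_2$. Walking $i$ steps along leg $j$ therefore gives
$$1-v(x_{j,i})_j\ge\beta-i\sqrt\beta\,S(v).$$
The left side is the tail at margin $2ir$, which proves (b). Under the hypothesis of (a), it vanishes at $i=\lceil\omega/2r\rceil$. $\square$

So Theorem 2(a) is exactly optimal whenever $\omega/2r$ is an integer. At that sensitivity, BF-Fill minimizes the worst-case tail at all the listed margins simultaneously. If $\omega/2$ is a listed margin, part (b) also forces mean gap at least $\beta\omega/4$. Theorem 2(c) is then optimal within a factor $4/(3\beta)$.

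### 5.4 No Mechanism Has Less Noise

A mechanism need not sum votes, add Gaussian noise, or be unbiased. For any mechanism $\mathcal M$ with outputs in $\mathbb R^m$, define
$$R(\mathcal M)=\max_{|D|=n}\mathbb E\operatorname{dist}_2\big(\mathcal M(D),\mathcal H_\omega(D)\big)^2.$$
This risk lets the mechanism aim at any histogram compatible with the window.

**Theorem 5 (Optimality among mechanisms).** *Let $\sigma$ be given by (3). On every instance, the BF-Fill release is $\rho$-zCDP and has $R\le(m-1)\sigma^2$. If $\omega/2r$ is an integer at most $L$, then every $\rho$-zCDP mechanism on the star has*
$$R(\mathcal M)\ge(m-1)\left[\frac{\sigma^2}{(1+13m\sigma/n)^2}-\frac12\right].$$

The upper bound follows from Theorem 2, since $H(D)\in\mathcal H_\omega(D)$ and the projected noise has dimension $m-1$. The lower bound is proved in Appendix A.2. The ratio of the two bounds tends to one, uniformly in $m$, whenever $1\ll\sigma\ll n/m$.

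### 5.5 Removing the Cost of Smoothing

A smoothed vote can displace every record, so its excess transport cost can grow linearly in $n$ even without noise. In the experiments of [1], the cost of smoothing makes soft voting lose to hard voting at weak privacy. BF-Transport has no error term of this kind.

**Theorem 6 (BF-Transport).** *BF-Transport is $\epsilon$-Blowfish private and $\rho$-zCDP with $\rho=\epsilon^2/8$. On every instance and database,*
$$\mathbb E\,X_D(\hat h)\le\frac{2(m-1)r}{\epsilon}=\frac{(m-1)r}{\sqrt{2\rho}}.$$
*Moreover, $\mathbb E\operatorname{dist}_1(\hat h,\mathcal H_\omega(D))\le4(m-1)r/(\omega\epsilon)$ for all $\omega>0$ simultaneously.*

*Proof.* Moving one record along an edge changes the total distance traveled in any assignment by at most $r$. The function $X_D$ differs from the minimum total distance by a constant independent of $h$. So $X_D-X_{D'}$ has oscillation at most $2r$ for neighbors.

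The log-ratio $\xi$ of the two output densities thus ranges over an interval of length at most $\epsilon$. This interval contains zero because both densities integrate to one. Pure privacy follows.

For zCDP, let $\Gamma(t)=\ln\mathbb E_{D'}e^{t\xi}$. Then $\Gamma(0)=\Gamma(1)=0$, and $\Gamma''\le\epsilon^2/4$ because $\Gamma''$ is a variance of $\xi$. Hence $\Gamma(\alpha)\le\epsilon^2\alpha(\alpha-1)/8$ for $\alpha>1$, as required.

The function $X_D$ is convex and vanishes at the hard histogram. Let $\theta=\epsilon/2r$ and $Z(\theta)=\int_{n\Delta}e^{-\theta X_D}$. Shrinking $n\Delta$ toward the hard histogram by a factor $t\in(0,1]$ shows that $Z(\theta)\ge t^{m-1}Z(t\theta)$. The right side must therefore have nonnegative derivative at $t=1$, which gives $\theta\,\mathbb EX_D\le m-1$.

Finally, an optimal assignment for $h$ puts mass at most $X_D(h)/\omega$ on gaps of at least $\omega$. Moving this mass to nearest candidates yields a point of $\mathcal H_\omega(D)$ within $\ell_1$ distance $2X_D(h)/\omega$ of $h$. $\square$

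The last bound avoids a known barrier for pure privacy. Every score-based rule with window $\omega$ has $\ell_\infty$-to-$\ell_1$ Lipschitz constant $\Omega(\log m/\omega)$ [5]. Laplace noise calibrated to that constant has $\ell_1$ size $\Omega(mr\log m/(\omega\epsilon))$.

**Proposition 7 (Optimality and separation).**

*(a) Suppose $L\sqrt{2\rho}\le1/2$ and $n\ge m/(4L\sqrt{2\rho})$. Every $\rho$-zCDP mechanism on the star with outputs in $n\Delta$ satisfies*
$$\max_D\mathbb E\,X_D\ge\frac{(m-1)r}{16\sqrt{2\rho}}.$$

*(b) Suppose $m=2$, $n\ge8$ and $\rho\le1/32$. Take any vote $v$ on the star, add $\mathcal N(0,\sigma^2I)$ with $\sigma^2\ge S(v)^2/2\rho$ to its histogram, and post-process arbitrarily into $n\Delta$. Then*
$$\max_D\mathbb E\,X_D\ge\frac r{16}\min\Big\{n,\frac{L}{\sqrt{2\rho}}\Big\}.$$

The proof is in Appendix A.3. Part (b) needs only one numeric attribute. It covers the hard vote, BF-Soft, PLSoftMax and BF-Fill at all parameter values. The worst-case excess cost of each is at least $\min\{n\sqrt{2\rho},L\}/16$ times that of BF-Transport. This factor is unbounded as the data grow and the policy narrows.

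*Scope.* Our guarantees concern one round and are worst-case over instances. They do not say which release is best on a given dataset, and we report no experiments. When $\omega/2r$ is not an integer, the two sensitivity bounds differ by the rounding in Proposition 4(a).

## 6 Conclusion and Future Work

For windows $\omega$ that are multiples of $2r$, the smallest worst-case sensitivity of a vote is exactly $2r\sqrt{1-1/m}/\omega$. BF-Fill attains it, and its noise is asymptotically minimax among all mechanisms. For Wasserstein error, sampling the histogram as a whole is optimal up to a constant and needs no temperature selection.

The best constant for the mean gap remains open: for large $m$, it lies between $1/4$ and $1/3$. A fast sampler for BF-Transport and an analysis over many rounds are natural next steps.

## A Full Proofs

### A.1 Two Standard Facts

Fix a $\rho$-zCDP mechanism. Let $\nu$ be the sum of its finitely many output laws, and let $f_D\in L^2(\nu)$ be the square root of the density on input $D$.

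On neighbors, both Kullback–Leibler divergences are at most $\rho$. Integrating the inequality $4(\sqrt p-\sqrt q)^2\le(p-q)\ln(p/q)$ gives $\|f_D-f_{D'}\|^2\le\rho/2$. So for databases at most $k$ policy steps apart, the output laws satisfy
$$\mathrm{TV}\le\|f_D-f_{D'}\|\le k\sqrt{\rho/2}.\tag{5}$$

We also use Le Cam's two-point bound [18]. Suppose two nonnegative losses sum to at least $A$ at every output, and the corresponding laws have $\mathrm{TV}\le1/2$. Integrating against the minimum of the two densities shows that the average of the two expected losses is at least $A/4$.

### A.2 The Lower Bound in Theorem 5

Let $\ell=\omega/2r$. We may assume that $R(\mathcal M)<\infty$ and, after projection, that every output $y$ sums to $n$.

For a nonnegative integer vector $h$ of sum $n$, let $D_h$ contain $h_j$ copies of $x_{j,\ell}$. Then $\mathcal H_\omega(D_h)=\{h\}$. Write $f_h$ for its root density. For a nonnegative integer vector $b$ of sum $n-1$, let $f_b^\circ$ be the root density on the database with $b_j$ copies of each $x_{j,\ell}$ and one record at $o$. By (5),
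$$\|f_{b+e_j}-f_b^\circ\|\le\ell\sqrt{\rho/2}.\tag{6}$$

*Step 1: a slowly varying prior.* On nonnegative integer vectors of sum $n$, define the probability distribution
$$Q_n(h)=\binom{n+3m-1}{3m-1}^{-1}\prod_j\binom{h_j+2}{2},$$
and extend it by zero. The normalization is the coefficient of $t^n$ in $(1-t)^{-3m}$. Below, $b$ ranges over all integer vectors of sum $n-1$.

With $c=(n+3m-1)/n$, the ratio
$$U=\frac{Q_{n-1}(h-e_j)}{Q_n(h)}=c\Big(1-\frac2{h_j+2}\Big)$$
has mean one under $Q_n$. Reading off the coefficient of $t^n$ in $(1-t)^{-(3m-2)}$ gives
$$\mathbb E\binom{h_j+2}{2}^{-1}=\frac{(3m-1)(3m-2)}{(n+3m-1)(n+3m-2)}\le\Big(\frac{3m}{cn}\Big)^2.$$
Since $4/(h_j+2)^2\le2\binom{h_j+2}2^{-1}$, we get $\operatorname{Var}U\le18m^2/n^2$. Hence
$$\sum_b\Big(\sqrt{Q_n(b+e_j)}-\sqrt{Q_{n-1}(b)}\Big)^2=\mathbb E(1-\sqrt U)^2\le\operatorname{Var}U\le\Big(\frac{9m}{2n}\Big)^2.\tag{7}$$

*Step 2: privacy bounds an energy.* Put $\psi_h=\sqrt{Q_n(h)}f_h$ and $\psi_b^\circ=\sqrt{Q_{n-1}(b)}f_b^\circ$, both zero off the supports of the priors. For each $j$, inequalities (6) and (7) and the triangle inequality give
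$$\Big(\sum_b\|\psi_{b+e_j}-\psi_b^\circ\|^2\Big)^{1/2}\le\eta:=\ell\sqrt{\rho/2}+\frac{9m}{2n}.$$
Let $\bar\psi_b=\frac1m\sum_j\psi_{b+e_j}$. A mean minimizes the sum of squared distances, so
$$\sum_{b,j}\|\psi_{b+e_j}-\bar\psi_b\|^2\le m\eta^2.\tag{8}$$

*Step 3: small energy forces large risk.* The Bayes risk
$$B=\sum_h\int\|y-h\|_2^2\,\psi_h^2\,d\nu$$
is at most $R(\mathcal M)$. Set $z=y-b-\mathbf 1/m$, whose coordinates sum to zero. Substituting $h=b+e_j$ turns $z_j$ into $y_j-h_j+\beta$. Therefore
$$\sum_{b,j}\int z_j\big(\psi_{b+e_j}^2-\bar\psi_b^2\big)d\nu=\sum_{b,j}\int z_j\psi_{b+e_j}^2\,d\nu=m\beta=m-1.\tag{9}$$
The same substitution gives
$$\sum_{b,j}\int z_j^2\psi_{b+e_j}^2\,d\nu=B+m\beta^2.$$
Using $\bar\psi_b^2\le\frac1m\sum_i\psi_{b+e_i}^2$, we also have
$$\sum_{b,j}\int z_j^2\bar\psi_b^2\,d\nu\le\frac1m\sum_{h,i}\int\|y-h+e_i-\mathbf 1/m\|_2^2\,\psi_h^2\,d\nu=B+\beta.$$
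These two right-hand sides add up to $2B+m-1$.

Factor the difference of squares in (9). Applying Cauchy–Schwarz, (8), and $(u+u')^2\le2u^2+2u'^2$ yields
$$(m-1)^2\le2m\eta^2(2B+m-1).$$
Equivalently,
$$B\ge(m-1)\Big[\frac{\beta}{4\eta^2}-\frac12\Big].$$
By (3), $2\eta=\sqrt\beta/\sigma+9m/n$. Since $9/\sqrt\beta<13$, the theorem follows. $\square$

### A.3 Proof of Proposition 7

(a) We use Assouad's method [18]. Let $t=\lfloor1/(2L\sqrt{2\rho})\rfloor$, so that $t\ge1/(4L\sqrt{2\rho})$. Form $\lfloor m/2\rfloor$ disjoint pairs of candidates. Independently in each pair, place $t$ records on a uniformly chosen member. Place all remaining records at $c_1$. The assumption on $n$ makes this possible.

If the resulting counts are $h$, then $X_D(y)=Lr\|y-h\|_1$, because distinct candidates are $2Lr$ apart.

Switching one pair takes $2Lt$ policy steps, so (5) gives $\mathrm{TV}\le1/2$. On that pair's coordinates, the $\ell_1$ errors for the two choices sum to at least $2t$. Each pair thus contributes at least $t/2$ to the expected $\ell_1$ error. The average excess cost is at least
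$$Lr\cdot\frac{m-1}2\cdot\frac t2\ge\frac{(m-1)r}{16\sqrt{2\rho}}.$$

(b) Index the star by $-L,\dots,L$, with the candidates at the two ends. At point $i$, the farther candidate has gap $2|i|r$.

If $v(L)\ne v(-L)$, write
$$v(i)=v(-L)+F(i)\big(v(L)-v(-L)\big),$$
which is possible because $\Delta$ is a segment. Then $F(-L)=0$ and $F(L)=1$. Let $s=\max_i|F(i+1)-F(i)|$. If the sums of $F$ over two databases differ by at most $s/\sqrt{2\rho}$, their histograms differ by at most $S(v)/\sqrt{2\rho}\le\sigma$. Their output laws then have $\mathrm{TV}<1/2$.

*Case 1: $v(L)=v(-L)$ or $s\ge1/4$.* Let $t=\min\{n,\lfloor1/(4\sqrt{2\rho})\rfloor\}$. Let $D$ have all its records at $-L$, and obtain $D'$ by moving $t$ of them to $L$. The output laws have $\mathrm{TV}<1/2$, and at every output
$$X_D+X_{D'}\ge2Lrt\ge\frac r4\min\Big\{n,\frac L{\sqrt{2\rho}}\Big\}.$$

*Case 2: $s<1/4$.* By reflection, assume $F(0)\le1/2$. The smallest $i\ge1$ with $F(i)\ge0$ has $F(i)\le3/4$. Let $D$ consist of $n$ copies of $i$, and set $t=\lfloor nF(i)\rfloor$.

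Since $F$ goes from $0$ to $1$ in steps of at most $s$, some $i'$ satisfies $|F(i')-(nF(i)-t)|\le s$. Let $D'$ have $t$ records at $L$, one at $i'$, and the rest at $-L$. The sums of $F$ differ by at most $s$, so again $\mathrm{TV}<1/2$.

If the output gives mass $y$ to the candidate at $L$, then $X_D\ge2r(n-y)$ and $X_{D'}\ge2r(y-t-1)$. Hence
$$X_D+X_{D'}\ge2r(n/4-1)\ge rn/4.$$

In both cases, the two-point bound proves the claim. $\square$
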